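# CERTIFYING THE YOLO PIPELINE WITH SAMPLE MAXIMA: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small input perturbations can make an object detector lose an object. Liu et al. (2026) certify YOLO networks against this threat in three parts: they enclose the sampled outputs in a box, verify Non-Maximum Suppression (NMS) on the box, and cut out balls around suspected counterexamples. We give a short, self-contained proof of their probabilistic guarantee for the entire algorithm. The main step is a set inclusion: a removed ball, multiplied by copies of a concentric shell, lies in the upper tail of a statistic that the algorithm has already sampled. Every probability estimate then follows from one elementary fact about sample maxima. The proof covers all parameters and sampling distributions of the original theorem. It also shows that, at the same confidence, the error rate after $T\ge1$ refinements improves from $(1+T)\alpha$ to $2\alpha$.

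## 1 INTRODUCTION

Object detectors such as YOLO (Redmon et al., 2016) propose many boxes and then discard most of them by NMS. A perturbation of the image can interfere with either stage and cause *object disappearance* (OD). Since these networks are too large for exact verification, Liu et al. (2026) proposed a sampling-based verifier, ODPV. Their main result (their Theorem 2) says that, with high confidence, a "Safe" answer after at most $T$ refinements implies that OD has probability below $(1+T)\alpha$.

Most of the work in proving this goes into the refinement step, which presents two difficulties:

1. **Adaptive Centers**: The center of a removed ball may depend on the very samples that calibrate its radius.
2. **Mismatched Distances**: Calibration measures distances from random outputs, whereas the radius uses distances from a center that need not be an output at all.

The original proof attaches two distance quantiles to every output and takes a further quantile of a ratio formed from them. It compares this with the calibration constant through witness events, and then passes to the well-behaved output nearest to the center.

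We need none of these objects. The calibration constant $C$ is the maximum of i.i.d. copies of a statistic $\rho$ of $M+1$ outputs, so the set $\{\rho>C\}$ has small measure. For every center, the triangle inequality gives

$$\text{ball}\times\text{shell}^M\subseteq\{\rho>C\}.$$

The shell has large measure, so the ball has small measure. Our contributions are the following:

- We prove the full guarantee from this inclusion and one lemma on sample maxima, which we also prove.
- We treat distributions with atoms, and the reuse of samples in calibration, without separate arguments.
- We weaken the sample size condition of Part 1 and show that the error rate does not accumulate over refinements.

**Remark 1.** *The algorithm and the guarantee are due to Liu et al. (2026). Only the analysis changes here. Our Propositions 1–2 and Theorems 1–2 are numbered like their counterparts in that paper.*

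## 2 RELATED WORK

**Verification of object detection.** The closest work is Liu et al. (2026), and theirs is the only proof of the guarantee that we know. Our NMS argument is a direct form of theirs, and the final union bound is the same. The triangle inequality and the factor $(1-2\epsilon)^M$ also occur in their analysis of refinement. The new step is to combine these in an inclusion of product sets.

**Tolerance limits and scenario optimization.** Lemma 1 is the classical one-sided tolerance bound of Wilks (1941); discontinuous distributions were treated by Scheffé & Tukey (1945). It is also the simplest case of both the scenario approach (Campi et al., 2009) and training-conditional conformal prediction (Vovk, 2012). Hulsman (2022) and Lin & Bansal (2023) explain the links among these subjects.

**Probabilistic output bounds.** Conformal calibration of a scalar score is an established way to obtain hyperrectangular output bounds for networks (Hashemi et al., 2025). We claim no novelty for our treatment of Part 1.

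## 3 PRELIMINARIES

This section fixes the notation for the detector and the safety property.

### 3.1 THE TWO STAGES OF DETECTION

**Box Prediction (First Stage).** The network is a map $\mathrm F:\mathbb R^{d_0}\to\mathbb R^{d_L}$. An output $\boldsymbol z$ encodes a fixed number of boxes $box_i(\boldsymbol z)$, each with a class $\mathrm{Class}_i(\boldsymbol z)$ and a confidence $\mathrm{conf}_i(\boldsymbol z)$. We omit $\boldsymbol z$ when it is clear. The overlap of two boxes is their intersection over union, $\mathrm{IoU}\in[0,1]$.

**Suppression (Second Stage).** NMS keeps some of the boxes, using thresholds $\iota,\eta\in(0,1)$. We need only one of its defining rules:

(n) If $\mathrm{conf}_i\ge\iota$ and box $i$ is discarded, then some kept box $n$ has $\mathrm{Class}_n=\mathrm{Class}_i$, $\mathrm{conf}_n\ge\mathrm{conf}_i$ and $\mathrm{IoU}(box_i,box_n)\ge\eta$.

### 3.2 SAFETY AGAINST OBJECT DISAPPEARANCE

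Fix a ground truth box $box_{\rm gt}$ of class $q$ and a threshold $\tau\in[0,1]$.

**Definition 1** (Safety). An output is *safe* if NMS keeps a box of class $q$ whose IoU with $box_{\rm gt}$ is at least $\tau$. An input $\boldsymbol x$ is safe if $\mathrm F(\boldsymbol x)$ is safe.

We write $\boldsymbol x\sim\mathcal C$ for a draw from an arbitrary distribution on a set $\mathcal C$ of perturbations of an image $\boldsymbol x^{(0)}$. Let $\mu$ be the law of $\mathrm F(\boldsymbol x)$. A *sample* is a draw from $\mu$, and $\|\cdot\|$ is the Euclidean norm. All maps and selection rules are understood to be measurable.

## 4 THE VERIFICATION FRAMEWORK

We restate Algorithms 1–4 of Liu et al. (2026). The sample sizes $N_1,N_2,N,M,M_2$ are positive integers.

**Part 1: Output Approximation.** Draw $N_1$ samples. Let $v_j$ be the largest observed value of $|z_j-\mathrm F(\boldsymbol x^{(0)})_j|$, raised to a fixed $\zeta>0$ if it is smaller. Put

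$$s(\boldsymbol z)=\max_j\frac{|z_j-\mathrm F(\boldsymbol x^{(0)})_j|}{v_j}.$$

Let $c_1$ be the maximum of $s$ over $N_2$ new samples. The initial region is $\mathcal Z_0=\{s\le c_1\}$.

**Part 2: NMS Verification.** Given a region $\mathcal Z$, define for each box index $i$

$$\tau_1(i)=\inf_{\boldsymbol z\in\mathcal Z}\ \mathrm{IoU}(box_i,box_{\rm gt})\cdot\mathbb I(\mathrm{Class}_i=q)\cdot\mathbb I(\mathrm{conf}_i\ge\iota).$$

Let $\tau_2(i)$ be the infimum of $\mathrm{IoU}(box_n,box_{\rm gt})$ over all $\boldsymbol z\in\mathcal Z$ and $n\ne i$ such that

$$\mathrm{Class}_n=q,\qquad \mathrm{conf}_n\ge\max\{\iota,\mathrm{conf}_i\},\qquad \mathrm{IoU}(box_i,box_n)\ge\eta. \tag{1}$$

An empty infimum is $1$. The region is *accepted* if $\min\{\tau_1(i),\tau_2(i)\}>\tau$ for some $i$. Otherwise Part 2 returns a candidate counterexample $\boldsymbol y$. The rule for choosing $\boldsymbol y$ will not matter.

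**Part 3: Refinement.** For a tuple of $M+1$ outputs, define

$$\rho(\boldsymbol z_0,\dots,\boldsymbol z_M)=\frac{b}{a-b},\qquad a=\max_{1\le j\le M}\|\boldsymbol z_j-\boldsymbol z_0\|,\quad b=\min_{1\le j\le M}\|\boldsymbol z_j-\boldsymbol z_0\|. \tag{2}$$

*Step One.* Let $C$ be the maximum of $\rho$ over $N$ independent tuples with law $\nu=\mu^{\otimes(M+1)}$.

*Step Two.* Draw $M_2$ new samples, and let $A$ and $B$ be their largest and smallest distances from $\boldsymbol y$. Return the open ball

$$U=\{\boldsymbol z:\|\boldsymbol z-\boldsymbol y\|<d\},\qquad d=\max\Big\{\frac{B-C(A-B)}{1+2C},\,0\Big\}. \tag{3}$$

The original description leaves division by zero unspecified. We set $b/0=\infty$ for $b>0$ and $0/0=0$. When $C=\infty$ we set $d=0$, the limiting value of (3).

---

**Algorithm 1** The ODPV verifier

**Require:** A refinement budget $T\ge0$ and a tolerance $\kappa\ge0$.

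1. Set $\mathcal Z\leftarrow\mathcal Z_0$. ▷ Part 1
2. If $\mathcal Z$ is accepted, **return** Safe. Otherwise obtain $\boldsymbol y$. ▷ Part 2
3. If $T$ refinements have been made, **return** Unsafe.
4. Compute $U$ and $d$, and set $\mathcal Z\leftarrow\mathcal Z\setminus U$. ▷ Part 3
5. If $d\le\kappa$, **return** Unsafe. Otherwise go to line 2.

---

**Remark 2.** *"New" samples are i.i.d. and independent of everything drawn earlier. As in Liu et al. (2026), the samples of Step One need not be new: a fixed selection of the Part 1 samples may be reused, and different refinements may share them. Thus $\boldsymbol y$ and $C$ may be dependent.*

## 5 ANALYSIS OF THE VERIFICATION METHOD

We state a guarantee for each part and then combine them. All proofs appear in the Appendix. Throughout, $\alpha,\beta\in(0,1)$ and $0<\epsilon<\frac12$.

### 5.1 OUTPUT APPROXIMATION (PART 1)

Each of $c_1$, $C$, $A$ and $-B$ is a sample maximum, so one lemma controls all four.

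**Lemma 1** (Sample Maximum). *Let $X_1,\dots,X_n$ be i.i.d. with law $P$, let $f$ be a fixed function with values in $[-\infty,\infty]$, and let $\delta\in(0,1)$. With probability at least $1-(1-\delta)^n$,*

$$P\{x:f(x)>\max_i f(X_i)\}<\delta .$$

**Proposition 1** (Guarantee for Part 1). *If $N_2\ge\frac1\alpha\ln\frac1\beta$, then $\mu(\mathcal Z_0)>1-\alpha$ with probability at least $1-\beta$.*

### 5.2 NMS VERIFICATION (PART 2)

The second part involves no randomness.

**Proposition 2** (Soundness of Part 2). *Every point of an accepted region is safe.*

### 5.3 REFINEMENT (PART 3)

The samples of Step Two span the closed shell

$$S=\{\boldsymbol z:B\le\|\boldsymbol z-\boldsymbol y\|\le A\}.$$

The next lemma holds for every center and every outcome of the sampling.

**Lemma 2** (Ball and Shell). $U\times S^M\subseteq\{\rho>C\}$.

Taking the $\nu$-measure of both sides bounds the mass of the removed ball.

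**Theorem 1** (Guarantee for Part 3). *Suppose that $N(1-2\epsilon)^M\ge\frac1\alpha\ln\frac1\beta$. Let $\boldsymbol y$ be any center chosen before Step Two. Then $\mu(U)<\alpha$ with probability at least $1-\beta-2(1-\epsilon)^{M_2}$.*

### 5.4 THE GUARANTEE FOR THE ENTIRE ALGORITHM

**Theorem 2** (Guarantee for the Entire Algorithm). *Suppose that*

$$N_2\ge\frac1\alpha\ln\frac1\beta\qquad\text{and}\qquad N(1-2\epsilon)^M\ge\frac1\alpha\ln\frac1\beta. \tag{4}$$

*For any $\kappa$ and $T$, the following implication holds with probability at least $1-T\big(\beta+2(1-\epsilon)^{M_2}\big)-\beta$ over the samples: if Algorithm 1 returns Safe, then*

$$\mathbb P_{\boldsymbol x\sim\mathcal C}(\boldsymbol x\text{ is safe})>1-(1+T)\alpha .$$

**Remark 3.** *Liu et al. (2026) reach this conclusion assuming $N_2\ge\lceil\frac{2\ln(1/\beta)}\alpha+2+\frac{2\ln(2/\alpha)}\alpha\rceil$ and $N(1-2\epsilon)^M>\frac1\alpha\ln\frac1\beta$. These conditions imply (4), so Theorem 2 contains their theorem. In both, the confidence bounds the chance of issuing a false certificate; it is not conditioned on the answer being Safe.*

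The same inclusion can be applied to all the removed balls at once.

**Corollary 1** (No Accumulation of Error). *For $T\ge1$, Theorem 2 remains true with $1-2\alpha$ in place of $1-(1+T)\alpha$.*

## 6 COMPARISON

**Proof Ingredients.** Table 1 lists what each proof uses. As written, the original argument chooses quantiles at exact probability levels and a nearest point of a set. These need not exist: exact levels can fail under salt-and-pepper noise, for example. Our proof makes neither choice.

Table 1: Ingredients of the two proofs of Theorem 2.

| | Liu et al. (2026) | This paper |
|---|---|---|
| Part 1 | Cited theorem on convex scenario programs | Lemma 1 |
| Part 2 | Safe sets, their monotonicity, a threshold formula, a suppression lemma | One use of rule (n) |
| Part 3 | Two quantile functions, a quantile of a ratio, witness events, a nearest point, the triangle inequality | Lemma 1, the triangle inequality |
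| Combination | Union bound | Union bound |

**Numerical Consequences.** At the original setting $\alpha=\beta=0.0099$, the required $N_2$ falls from 2,007 to 467. For $T=5$, Corollary 1 raises the certified probability of safety from $0.9406$ to $0.9802$, with the same samples and confidence.

## 7 CONCLUSION

The guarantee for ODPV follows from a bound on sample maxima, one rule of NMS, and one inclusion of product sets. The inclusion also shows that all refinements can share a single error budget $\alpha$.

**Limitations and Future Directions:** The failure probability in our bound still grows linearly in $T$, and reducing it is a natural next step. We analyze $\tau_1$ and $\tau_2$ as they are defined mathematically. Any valid lower bounds may replace them, but we have not examined a particular solver implementation.

## REFERENCES

M. C. Campi, S. Garatti, and M. Prandini. The scenario approach for systems and control design. *Annual Reviews in Control*, 33(2):149–157, 2009.

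N. Hashemi, S. Sasaki, D. Manzanas Lopez, L. Lindemann, I. Oguz, M. Ma, and T. T. Johnson. Probabilistic robustness analysis in high dimensional space: Application to semantic segmentation network. arXiv:2509.11838, 2025.

R. Hulsman. Distribution-free finite-sample guarantees and split conformal prediction. arXiv:2210.14735, 2022.

A. Lin and S. Bansal. Verification of neural reachable tubes via scenario optimization and conformal prediction. arXiv:2312.08604, 2023.

Z. Liu, Z. Chi, L. Yu, T. Lin, and L. Zhang. Certifying the full YOLO pipeline: A probabilistic verification approach. In *ICLR*, 2026.

J. Redmon, S. Divvala, R. Girshick, and A. Farhadi. You only look once: Unified, real-time object detection. In *CVPR*, 2016.

H. Scheffé and J. W. Tukey. Non-parametric estimation. I. Validation of order statistics. *Annals of Mathematical Statistics*, 16(2):187–192, 1945.

V. Vovk. Conditional validity of inductive conformal predictors. In *ACML*, 2012.

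S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12(1):91–96, 1941.

## A APPENDIX

The proofs are arranged as follows:

- **Section B**: Lemma 1 and Proposition 1 (Part 1).
- **Section C**: Proposition 2 (Part 2).
- **Section D**: Lemma 2 and Theorem 1 (Part 3).
- **Section E**: Theorem 2 (the entire algorithm).
- **Section F**: Corollary 1, which is not needed for Theorem 2.

## B THE PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* The set $L=\{t\in[-\infty,\infty]:P(f\le t)\le1-\delta\}$ is closed downward. If nonempty, it is the union of a nondecreasing sequence of intervals $[-\infty,t_k]$ with $t_k\in L$. Hence $P(f\in L)\le1-\delta$. The claimed inequality fails exactly when $\max_i f(X_i)\in L$. This requires all $n$ values to lie in $L$, which has probability at most $(1-\delta)^n$. $\square$

*Proof of Proposition 1.* Condition on the first $N_1$ samples, which fixes $s$. By Lemma 1, $\mu(s>c_1)<\alpha$ except with probability at most $(1-\alpha)^{N_2}\le e^{-\alpha N_2}\le\beta$. $\square$

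## C THE PROOF OF PROPOSITION 2

*Proof.* Let $\tau_1(i),\tau_2(i)>\tau$, and fix $\boldsymbol z\in\mathcal Z$. Since $\tau_1(i)>\tau\ge0$, box $i$ has class $q$, confidence at least $\iota$, and IoU with $box_{\rm gt}$ greater than $\tau$. If it is kept, $\boldsymbol z$ is safe. Otherwise rule (n) supplies a kept box $n\ne i$ satisfying (1). This box has class $q$ and $\mathrm{IoU}(box_n,box_{\rm gt})\ge\tau_2(i)>\tau$, so again $\boldsymbol z$ is safe. $\square$

## D THE PROOFS OF LEMMA 2 AND THEOREM 1

*Proof of Lemma 2.* If $d=0$, then $U$ is empty. Otherwise $C<\infty$, and (3) rearranges to $B-d=C(A-B+2d)$. For $\boldsymbol z_0\in U$ and $\boldsymbol z_1,\dots,\boldsymbol z_M\in S$, the triangle inequality shows that the distances in (2) satisfy $B-d<b\le a<A+d$. Therefore

$$b>B-d=C(A-B+2d)\ge C(a-b).$$

This gives $\rho>C$, including when $a=b$, since then $b>0$ and $\rho=\infty$. $\square$

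*Proof of Theorem 1.* Apply Lemma 1 to $\rho$ and the $N$ tuples of Step One, with $\delta=\alpha(1-2\epsilon)^M$. Except with probability at most $e^{-\delta N}\le\beta$,

$$\nu(\rho>C)<\alpha(1-2\epsilon)^M. \tag{5}$$

Next condition on $\boldsymbol y$, and apply Lemma 1 to the two functions $\pm\|\cdot-\boldsymbol y\|$ and the samples of Step Two, with $\delta=\epsilon$. Except with probability at most $2(1-\epsilon)^{M_2}$,

$$\mu(S)>1-2\epsilon. \tag{6}$$

By the union bound, which needs no independence, (5) and (6) hold together with the stated probability. When they do, Lemma 2 gives

$$\mu(U)(1-2\epsilon)^M\le\mu(U)\,\mu(S)^M\le\nu(\rho>C)<\alpha(1-2\epsilon)^M,$$

and so $\mu(U)<\alpha$. $\square$

## E THE PROOF OF THEOREM 2

*Proof.* If the algorithm stops early, carry out the unused refinements with center $\boldsymbol 0$, so that balls $U_1,\dots,U_T$ are always defined. By Proposition 1, Theorem 1 and the union bound, with the stated probability we have $\mu(\mathcal Z_0)>1-\alpha$ and $\mu(U_t)<\alpha$ for every $t$. If the answer is Safe, the accepted region contains $\mathcal Z_0\setminus\bigcup_tU_t$. Proposition 2 then gives

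$$\mathbb P_{\boldsymbol x\sim\mathcal C}(\boldsymbol x\text{ is safe})\ge\mu(\mathcal Z_0)-\mu\Big(\bigcup_{t=1}^TU_t\Big)>1-(1+T)\alpha. \tag{7}$$

$\square$

## F THE PROOF OF COROLLARY 1

*Proof.* Let $C_t$ and $S_t$ be the constant and shell of refinement $t$. With the probability stated in Theorem 2, $\mu(\mathcal Z_0)>1-\alpha$ and both (5) and (6) hold for every $t$. In particular, (5) holds for $C_*=\min_tC_t$.

If $\boldsymbol z_0\in U_t$, then by Lemma 2 the section of $\{\rho>C_*\}$ at $\boldsymbol z_0$ contains $S_t^M$. Its measure is therefore at least $(1-2\epsilon)^M$. Integrating over $\boldsymbol z_0\in\bigcup_tU_t$ gives

$$\mu\Big(\bigcup_tU_t\Big)(1-2\epsilon)^M\le\nu(\rho>C_*)<\alpha(1-2\epsilon)^M .$$

Thus $\mu(\bigcup_tU_t)<\alpha$, and the first inequality in (7) yields the claim. $\square$
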